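\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sb}{\mathfrak{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{\bfseries\Large The Sharp Threshold for Deterministic Coreset Construction:\\ Sensitivity Trimming Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
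\maketitle

\begin{abstract}
\noindent How much of a dataset can an efficient algorithm discard if its output must be a $(1\pm\eps)$-coreset with certainty? We answer this question, including the leading constant, for multiclass logistic regression and SVM. For $n$ points of total sensitivity at most $\Sb$, with $\Sb$ large and $n$ a large polynomial in $\Sb$ and the dimension, the answer is
\[
(1\pm\eta)\,\frac{2\eps}{1-\eps}\cdot\frac{n}{\Sb}\quad\text{points},
\]
where $\eta$ is arbitrarily small once the number of classes is a large enough constant. A deterministic polynomial-time trimming rule with uniform weights attains this number. No deterministic or zero-error polynomial-time algorithm exceeds it, with any weights, unless random SAT formulas have short refutations. On the same inputs, sampling discards all but a vanishing fraction of the points. With two classes the threshold holds up to a constant factor. For general convex losses, discarding even one more point than the trimming rule of Alpay and Alpay is as hard as range avoidance.
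\end{abstract}

\section{Introduction}

A coreset replaces the data of an empirical risk minimization (ERM) problem by a weighted subset with nearly the same loss at every hypothesis. Sensitivity sampling \cite{LS10,FL11} \emph{keeps} about $\Sb p/\eps^2$ points, where $\Sb$ bounds the total sensitivity and $p$ is the dimension. It fails with a small probability.

To remove that probability, Alpay and Alpay \cite{AA25} proposed a deterministic rule, ADUWT. It deletes the least sensitive points until their sensitivities exhaust a budget of $2\eps/(1+\eps)$, and rescales the rest. In the worst case it \emph{discards} only about $2\eps n/\Sb$ points. The gap between the two methods is so wide that one expects a far better deterministic algorithm to exist.

We show that the budget can be raised to $2\eps/(1-\eps)$, and that under a hardness hypothesis for random SAT it can be raised no further. In the worst case, adding up the sensitivities of the deleted points is as strong as any efficiently checkable argument that a subset is a coreset.

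\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item \textbf{A stronger trimming rule.} Algorithm~\ref{alg:trim} measures sensitivity against the points that remain. It gains a factor $(1+\eps)/(1-\eps)$ over the guarantee of ADUWT (Thm.~\ref{thm:upper}).
\item \textbf{A matching barrier.} Our main result is that this guarantee is optimal among all algorithms whose output can be certified (Thm.~\ref{thm:lower}). A version for constant fractions needs only a hypothesis on 3-SAT with linearly many clauses (Cor.~\ref{cor:feige}).
\item \textbf{General convex losses.} Here the original budget of ADUWT is exactly optimal, assuming that range avoidance is hard (Thm.~\ref{thm:avoid}).
\item \textbf{Instance-optimal oracles.} Sensitivities for SVM and logistic regression are computable to within a factor $1+\eta$ (Prop.~\ref{prop:oracle}). This answers Problem~1 of \cite{AA25} for these models.
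\item \textbf{Nets.} In high dimension, deterministic polynomial time cannot find $\eps$-nets for halfspaces of size $(1-88\eps)n$, under the 3-SAT hypothesis (Cor.~\ref{cor:nets}).
\end{enumerate}

\section{Preliminaries: ERM, Coresets and Certificates}

\begin{definition}[Coresets and sensitivity]
Let $\ell_1,\dots,\ell_n:\cF\to\R_{\ge0}$ be the losses of the data points. Write $L_K=\sum_{i\in K}\ell_i$ and $L=L_{[n]}$. A vector $\alpha\in\R_{\ge0}^n$ is a \emph{coreset} if $\hat L=\sum_i\alpha_i\ell_i$ satisfies $(1-\eps)L\le\hat L\le(1+\eps)L$ on $\cF$. It \emph{discards} the points with $\alpha_i=0$. Let $s_i(K)$ be the least $s$ such that $\ell_i\le sL_K$ on $\cF$. The usual sensitivity is $s_i=s_i([n])$, and $S_{\rm tot}=\sum_is_i$.
\end{definition}

\begin{definition}[SVM and logistic setting]\label{def:models}
A point is a pair $(x,y)$ with $x\in\R^p$, $\norm x\le R$, and $y$ one of $c\ge2$ classes. A hypothesis $W$ has one row $w_j\in\R^p$ per class, and Frobenius norm $\norm W\le B$. The loss is $\ell_i(W)=\Phi_i(W)+\lambda\norm W^2$, where $\Phi_i(W)$ is
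\[
\max\Big\{0,\ \max_{j\ne y_i}\big(1+\inner{w_j-w_{y_i}}{x_i}\big)\Big\}\quad\text{(SVM \cite{CS01})}
\qquad\text{or}\qquad
\log\sum_je^{\inner{w_j-w_{y_i}}{x_i}}\quad\text{(logistic)}.
\]
For $c=2$ we fix the row of class $0$ to be zero, which gives the usual binary models.
\end{definition}

Throughout, $c$ and the rational $\eps\in(0,1)$ are constants, and $1\le B,R,1/\lambda\le n^5$. Any larger fixed exponent would do. Our $\lambda$ is the $\lambda/n$ of \cite{AA25}. All statements about these models apply to both losses. At $W=0$ all points have the same positive loss. Hence $s_i(K)\ge1/|K|$, and every coreset has total weight at most $2n$.

\begin{lemma}[Affine pieces]\label{lem:pieces}
Put $\mu=\min\{2/5,\lambda/(16R^2)\}$. Then $\ell_i\ge\mu$ on $\cF$. For fixed $\eta>0$ and each $i$, one can list in polynomial time $n^{O(1)}$ affine functions $a\le\Phi_i$ whose maximum is at least $\Phi_i-\eta\mu$ on $\cF$.
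\end{lemma}
\begin{proof}
If $\norm W\le1/(4R)$, all score differences lie in $[-1/2,1/2]$, so $\Phi_i\ge2/5$. Otherwise the regularizer is at least $\mu$. As a function of the scores $Wx_i\in[-BR,BR]^c$, $\Phi_i$ is convex and $2$-Lipschitz in the maximum norm. Take its supporting hyperplanes on a grid of spacing $\eta\mu/8$. This leaves room to round their coefficients.
\end{proof}

Since $\mu\ge n^{-O(1)}$, Bernstein's inequality and a union bound over an $n^{-O(1)}$-net of $\cF$ show that sensitivity sampling gives coresets of size $O(\eps^{-2}S_{\rm tot}\,p\log n)$. The barrier below is therefore purely computational.

\begin{definition}[Certified algorithm]
A \emph{certified algorithm} is a polynomial-time verifier that reads an input, a vector $\alpha$ and a proof, both of polynomial length, and accepts only if $\alpha$ is a coreset. The number of points it discards is the maximum over all accepted $\alpha$.
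\end{definition}

Deterministic polynomial-time algorithms are a special case. So are zero-error randomized algorithms, with the random string as the proof.

\begin{definition}[Refutation hypotheses]
A random $k$-CNF on $d$ variables has independent clauses, each on $k$ distinct uniform variables with uniform signs. Random $k$-SAT is \emph{hard at $N(d)$ clauses} if no polynomial-size family of nondeterministic circuits, for all large $d$, rejects every satisfiable formula with $N(d)$ clauses and accepts a random one with probability at least $1/2$. We use two hypotheses.
\begin{enumerate}[label=(H\arabic*),topsep=2pt,itemsep=0pt]
\item For every constant $\Delta$, random 3-SAT is hard at $\Delta d$ clauses.
\item For every constant $C$, there is $k$ such that random $k$-SAT is hard at $d^C$ clauses.
\end{enumerate}
\end{definition}

Hardness at some number of clauses implies hardness at any smaller number. Hypothesis (H1) is the nondeterministic form of Feige's hypothesis \cite{Fei02}; see \cite{PS19}. Hypothesis (H2) is the same strengthening of the assumption in \cite{DS16}. For comparison, the refutations of \cite{FKO06} for 3-SAT need about $d^{1.4}$ clauses, and constant-degree sum-of-squares proofs for $k$-SAT need $d^{k/2-o(1)}$ \cite{KMOW17}.

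\section{Held-Out Sensitivity Trimming}

The algorithm sets aside a set $V$ of candidates and measures their sensitivities against the complement of $V$. It tries polynomially many sets $V$. For a constant $\nu$ chosen below, these form a sample space in which membership is $2\nu$-wise independent. Polynomials of degree less than $2\nu$ over a field of characteristic two give such a space.

\begin{algorithm}[ht]
\caption{Held-out trimming}\label{alg:trim}
\begin{algorithmic}[1]
\Require Dataset, tolerance $\eps$, a bound $\Sb\ge S_{\rm tot}$, accuracy $\eta\in\{1/4,1/8,\dots\}$.
\State Compute $\bar s_i\in[s_i,(1+\eta)s_i]$ by Prop.~\ref{prop:oracle}. Let $Z=\{i:\bar s_i\le(1+\eta)^2\Sb/n\}$.
\For{each $V\subseteq Z$, $V\ne[n]$, in a $2\nu$-wise independent space with $\Pr[i\in V]=\eta$}
\State For $i\in V$, compute an upper bound on $s_i([n]\setminus V)$ that is tight to a factor $1+\eta$.
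\State Let $U_V$ be a largest subset of $V$ whose bounds sum to at most $2\eps/(1-\eps)$.
\EndFor
\State Discard the largest $U_V$ and give every other point weight $1+\eps$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Held-out budget]\label{lem:budget}
If $U\cap K=\emptyset$ and $\sum_{i\in U}s_i(K)\le2\eps/(1-\eps)$, then weight $1+\eps$ on $S=[n]\setminus U$ is a coreset.
\end{lemma}
\begin{proof}
We have $L_S\le L\le L_S+\frac{2\eps}{1-\eps}L_K\le\frac{1+\eps}{1-\eps}L_S$.
\end{proof}

Define the \emph{trimming threshold}
\[
\tau=\frac{2\eps}{1-\eps}\cdot\frac n\Sb .
\]

\begin{theorem}[Trimming guarantee]\label{thm:upper}
Algorithm~\ref{alg:trim} is deterministic, runs in polynomial time, and always returns a coreset. There is a constant $\Sb_0(c,\eps,\eta)$ such that it discards at least $(1-O(\eta))\tau$ points whenever $\Sb\ge\Sb_0$ and $n\ge(p\Sb)^9$.
\end{theorem}

\begin{proof}
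The first sentence follows from Lemma~\ref{lem:budget} and Prop.~\ref{prop:oracle}. For the second, we show that removing some large $V$ barely changes the sensitivities. By Markov's inequality, $|Z|\ge\eta n/2$.

\emph{Step 1: low-dimensional certificates.} Fix $i\in Z$ and one of its affine pieces $a$. The function $\bar s_iL(W)-a(W)-\lambda\norm W^2$ is nonnegative on $\cF$. It is convex because $\bar s_i\ge1/n$. Let $W^*$ minimize it on $\cF$. By the sum rule for subgradients, we can replace each $\Phi_j$ in $L$ by an affine function $b_j$ supporting it at $W^*$, in such a way that $W^*$ remains a minimizer. With $f_j(W)=b_j(W)+\lambda\norm W^2$, this gives
\begin{equation}\label{eq:dual}
a(W)+\lambda\norm W^2\le\bar s_i\sum_jf_j(W),\qquad f_j(W)\le\ell_j(W)\qquad(W\in\cF).
\end{equation}
The vectors $f(W)\in\R^n$ lie in a subspace of dimension at most $D=cp+2$. Take an Auerbach basis $(v^r)$ of this subspace for the $\ell_1$ norm. Thus $\norm{v^r}_1=1$, and each coefficient of a vector $f$ in this basis has absolute value at most $\norm f_1$. Let $Z'$ consist of those $j\in Z$ with $|v^r_j|\le n^{-1/2}$ for all $r$. Then $|Z\setminus Z'|\le D\sqrt n$.

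\emph{Step 2: choosing $V$.} The variables $\xi_j=\mathbf 1[j\notin V]/(1-\eta)-1$, for $j\in Z$, have mean zero and lie in $[-1,1]$. Since $\sum_{j\in Z'}(v^r_j)^2\le n^{-1/2}$, comparison with independent signs bounds the $2\nu$-th moment of $\sum_{j\in Z'}\xi_jv_j^r$ by $(2\nu n^{-1/2})^\nu$. Therefore
\begin{equation}\label{eq:moment}
\Big|\sum_{j\in Z'}\xi_jv^r_j\Big|\le n^{-1/8}
\end{equation}
fails with probability at most $(2\nu n^{-1/4})^\nu$. There are $n^{O(1)}$ triples $(i,a,r)$. For a large constant $\nu$, a union bound and Chebyshev's inequality give a set $V$ with $\eta^2n/4\le|V|\le n/2$ that satisfies \eqref{eq:moment} for all of them. Put $K=[n]\setminus V$.

\emph{Step 3: transferring the certificates.} Fix $i\in Z$ and $W$. Choose a piece with $a(W)+\lambda\norm W^2\ge(1-\eta)\ell_i(W)$. All functions below are evaluated at $W$. By \eqref{eq:dual}, $\sum_jf_j\ge0$, so $\norm f_1\le2\sum_j(f_j)_+\le2L$. Each $j\in Z\setminus Z'$ has $f_j\le2\Sb L/n$. By \eqref{eq:moment},
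\[
\sum_{j\in Z'}f_j\le\frac1{1-\eta}\sum_{j\in Z'\setminus V}f_j+2Dn^{-1/8}L .
\]
Using $f_j\le\ell_j$ on $Z'\setminus V$ and outside $Z$, we obtain
\begin{equation}\label{eq:transfer}
(1-\eta)\ell_i\le\bar s_i\Big(\frac{L_K}{1-\eta}+\delta L\Big),\qquad \delta=2D\Sb n^{-1/2}+2Dn^{-1/8}.
\end{equation}
For large $\Sb_0$, the assumption $n\ge(p\Sb)^9$ gives $\delta\Sb\le\eta/8$. Summing \eqref{eq:transfer} over $i\in V$ yields $L_V\le3\Sb L_K+L/2$, so $L\le8\Sb L_K$ and $\delta L\le\eta L_K$. Now \eqref{eq:transfer} shows that $s_i(K)\le(1+O(\eta))\Sb/n$ for all $i\in V$. Finally, for large $\Sb_0$ we have $|V|\ge\tau\ge1/\eta$. Hence $|U_V|\ge(1-O(\eta))\tau$.
\end{proof}

\subsection{Optimality of the threshold}

\begin{theorem}[Main theorem]\label{thm:lower}
Assume \textup{(H2)}, and fix $\eta\in(0,1)$ and an integer $C\ge1$. There is a number of classes $c$ with the following property. For every certified algorithm there are inputs with $\Sb$ arbitrarily large, $S_{\rm tot}\le\Sb$ and $n\ge(p\Sb)^C$, on which it discards at most $(1+\eta)\tau$ points.

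For $c=2$ the same holds with $1+\eta$ replaced by a constant depending only on $C$.
\end{theorem}

These inputs have coresets of size $O(n^{1/C}\log n)$, yet the algorithm keeps $(1-o(1))n$ points. The proof is in Section~\ref{sec:barrier}.

\subsection{When the original budget is optimal}

Theorem~\ref{thm:upper} uses the fact that each loss has few affine pieces. Convexity alone does not suffice.

In the \emph{range avoidance} problem one is given a circuit $G:\{0,1\}^d\to\{0,1\}^n$ with $n>d$, and must output a string outside its range. If subexponentially secure indistinguishability obfuscation exists and $\mathsf{NP}\ne\mathsf{coNP}$, this has no deterministic polynomial-time algorithm, even when $n$ is any fixed polynomial in $d$ \cite{ILW23}.

\begin{theorem}[One more point]\label{thm:avoid}
Fix an integer $\kappa\ge2$. Consider convex losses on $[0,1]^{d+\kappa}$, given by polynomial-time evaluation procedures, where $\kappa\mid n$ and $s_i=\kappa/n$ for all $i$. ADUWT discards $\lfloor\frac{2\eps}{1+\eps}\frac n\kappa\rfloor$ points. A deterministic polynomial-time coreset algorithm that always discards more would solve range avoidance with $d$ inputs and $n$ outputs. This holds even on instances for which $O(\kappa(d+\kappa)/\eps^2)$ uniform samples give a coreset with high probability.
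\end{theorem}

\begin{proof}
Put $M=n/\kappa$ and split $[n]$ into $\kappa$ intervals of length $M$. From $G$, build a circuit $G'$ on $d+\kappa$ bits whose range consists of the indicators of these intervals and the outputs of $G$ of Hamming weight $M$. Set
\[
\ell_i(w)=\max_{\sigma\in\{0,1\}^{d+\kappa}}G'(\sigma)_i\,\big(1-2\norm{w-\sigma}_1\big)_+ .
\]
This is convex because $\norm{w-\sigma}_1$ is affine on the cube. At most one $\sigma$ has $\norm{w-\sigma}_1<1/2$, and rounding $w$ finds it. Thus the losses are easy to evaluate and $s_i=1/M$. Moreover, $\alpha$ is a coreset exactly when $\alpha(T)\in[(1-\eps)M,(1+\eps)M]$ for every $\mathbf 1_T$ in the range of $G'$. Chernoff's bound and a union bound give the sampling claim.

Suppose that a coreset $\alpha$ discards $u>2\eps M/(1+\eps)$ points. Let $T_+$ and $T_-$ index its $M$ largest and $M$ smallest weights. If $\alpha(T_+)>(1+\eps)M$, then $\mathbf 1_{T_+}$ is outside the range of $G$. Otherwise every weight in $T_-$ is at most $1+\eps$, so
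\[
\alpha(T_-)\le(1+\eps)(M-u)_+<(1-\eps)M .
\]
Then $\mathbf 1_{T_-}$ is outside the range of $G$.
\end{proof}

\section{Instance-Optimal Sensitivity Oracles}

\begin{proposition}[Sensitivity oracle]\label{prop:oracle}
In the setting of Def.~\ref{def:models}, fix $\eta\in(0,1)$. Given $i$ and a nonempty $K\subseteq[n]$, a number in $[s_i(K),(1+\eta)s_i(K)]$ can be computed in deterministic polynomial time.
\end{proposition}

\begin{proof}
Put $\delta=\eta\mu/10$ and take affine pieces of $\Phi_i$ with error at most $\delta$. For $s\ge1/|K|$ and each piece $a$, the function $a(W)+\lambda\norm W^2-sL_K(W)$ is concave. Maximizing each of these by the ellipsoid method estimates $\max_{\cF}(\ell_i-sL_K)$ to within $2\delta$.

Accept $s$ if the estimate is at most $-2\delta$. An accepted $s$ satisfies $s\ge s_i(K)$. If $s\ge(1+\eta/2)s_i(K)$, then $\ell_i-sL_K\le-\eta\ell_i/2\le-5\delta$, so $s$ is accepted. Return the first accepted value among $(1+\eta/4)^j/|K|$ for $j=0,1,\dots$. Since $1/|K|\le s_i(K)\le n^{O(1)}$, this takes $O(\log n)$ trials.
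\end{proof}

\section{The Barrier for SVM and Logistic Regression}\label{sec:barrier}

We first show that one cannot certify that any part of a list of small formulas is even weakly implied by the rest. We then build datasets on which discarding too many points provides such a certificate.

\subsection{Redundancy cannot be certified}

Fix $k\ge3$ and $\theta\in(0,1)$, and put $t=\lceil2^k\ln(120/\theta)\rceil$.

\begin{definition}[Redundant set]
A \emph{block} is a $t$-tuple of $k$-clauses on $d$ variables. It is satisfied when all its clauses are. A nonempty $U\subseteq[m]$ is \emph{redundant} for blocks $Y_1,\dots,Y_m$ if no assignment satisfies every block outside $U$ while falsifying at least $(1-\theta)|U|$ blocks in $U$.
\end{definition}

\begin{lemma}[Matching prescribed patterns]\label{lem:patterns}
For every $m$-subset $X\subseteq[20m]$, fix a subset $U_X\subseteq X$. Let $J$ be a uniformly random subset of $[20m]$. With probability at least $1-2^{-2m}$, every $T\subseteq[20m]$ with $|T|\le2m$ is disjoint from some $X$ with $J\cap X=U_X$.
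\end{lemma}

\begin{proof}
It suffices to treat $|T|=2m$. The Sauer--Shelah lemma \cite{Sau72} states that a family on $N$ elements that shatters no $m$-set has at most $\sum_{j<m}\binom Nj$ members. The sets $J$ that fail for $T$ shatter no $m$-set $X$ disjoint from $T$, because the trace $U_X$ is missing. Hence the total number of failing sets $J$ is at most
\[
\binom{20m}{2m}\,2^{2m}\sum_{j<m}\binom{20m}{j}\le2^{20m\,(H(0.1)+0.1+H(0.05))}\le2^{18m},
\]
where $H$ is the binary entropy, $H(0.1)<0.47$ and $H(0.05)<0.29$.
\end{proof}

\begin{proposition}[No certificates of redundancy]\label{prop:redundant}
Let $2d/\theta\le m\le d^{O(1)}$. Suppose that, for all large $d$, a polynomial-size nondeterministic circuit accepts $(Y_1,\dots,Y_m,U)$ only if $U$ is redundant, and accepts some $U$ for every $Y_1,\dots,Y_m$. Then random $k$-SAT is not hard at $20mt$ clauses.
\end{proposition}

\begin{proof}
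Split the input formula into blocks $F_1,\dots,F_{20m}$. The refuting circuit has further blocks $Q_1,\dots,Q_{20m}$ built in. Call $Q$ \emph{good} if every assignment satisfies at most $\theta m$ of its blocks. A fixed assignment satisfies a random block with probability $(1-2^{-k})^t\le\theta/120$. So a random $Q$ fails to be good with probability at most $2^d(20e/120)^{\theta m}\le2^{-d}$.

For $U\subseteq X\subseteq[20m]$ with $|X|=m$, the \emph{hybrid list} of $(X,U)$ runs through $i\in X$ in increasing order. It takes $Q_i$ if $i\in U$ and $F_i$ otherwise. A \emph{refutation} consists of pairs $(X_j,U_j)$ such that the $U_j$ are disjoint and have total size at least $2m$, together with a certificate that each $U_j$ is redundant for its hybrid list. It has polynomial size.

\emph{Soundness.} Let $Q$ be good, and suppose that $\sigma$ satisfies $F$. Then $\sigma$ satisfies at most a $\theta/2$ fraction of the blocks $Q_i$ with $i\in\bigcup_jU_j$. For some $j$ it therefore falsifies at least $(1-\theta)|U_j|$ of those with $i\in U_j$. The rest of that hybrid list comes from $F$ and is satisfied. So $U_j$ is not redundant, and $F$ has no refutation.

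\emph{Completeness.} Draw independent random blocks $Y_i,Y_i'$ for $i\in[20m]$, and an independent uniform $J\subseteq[20m]$. Set
\[
(Q_i,F_i)=(Y_i,Y_i')\ \text{ for }i\in J,\qquad (Q_i,F_i)=(Y_i',Y_i)\ \text{ for }i\notin J .
\]
Then $F$ and $Q$ are independent random formulas. For each $X$, fix a set $U_X$ that can be certified redundant for $(Y_i)_{i\in X}$. These sets do not depend on $J$. If $J\cap X=U_X$, then the hybrid list of $(X,U_X)$ is exactly $(Y_i)_{i\in X}$, so this pair has a certificate.

On the event of Lemma~\ref{lem:patterns}, choose such pairs one after another, taking for $T$ the union of the sets $U_X$ chosen so far. Each is nonempty, so the union reaches size $2m$. Thus a refutation exists with probability at least $1-2^{-2m}$ over $(F,Q)$. By averaging, some good $Q$ refutes at least half of all $F$.
\end{proof}

\subsection{Multiclass SVM and logistic regression}

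Use one coordinate $\circ$ and one coordinate $(j,l)$ for each $j\in[t]$ and each literal $l$. Thus $p=2dt+1$. A block $Y=(C_1,\dots,C_t)$ becomes the \emph{block point}
\[
x(Y)=e_\circ+\sum_{j=1}^t\sum_{l\in C_j}e_{j,l}\in\{0,1\}^p,\qquad\text{with label }0 .
\]
It has $r=kt+1$ nonzero entries. Our datasets consist of $m=\kappa M$ block points and $g\le2p+1$ \emph{guards} that do not depend on the blocks. We put $n=m+g$, $B=n^3$ and $\lambda=n^{-5}$. Here $M$ and $\kappa\ge4\omega$ are positive integers, where $\omega=\max\{1,\log c\}$. The \emph{core} $K_0$ consists of the guards and the first $m_0=\lceil3\omega M\rceil$ block points.

Both losses are close to the function $h(W;x,y)=\max_j\inner{w_j-w_y}{x}$, which is nonnegative and sublinear in $x$:
\begin{equation}\label{eq:h}
h(W;x_i,y_i)\le\Phi_i(W)\le h(W;x_i,y_i)+\omega .
\end{equation}

\begin{definition}[Multiclass dataset]\label{def:multi}
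The classes are $0,1,\dots,t$ and $*$. The guards are the \emph{anchor} $(Me_\circ,0)$ and the points $(nv,0)$ and $(nv,*)$ for every $v\in\{-e_\circ\}\cup\{e_{j,l}\}_{j,l}$.
\end{definition}

\begin{proposition}[Multiclass bounds]\label{prop:multi}
For large $d$, the dataset of Def.~\ref{def:multi} has the following properties with $\rho=1$.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item Every block point has $s_i(K_0)\le1/M$. In particular, $S_{\rm tot}\le\kappa+g$.
\item An assignment that satisfies all blocks kept by a coreset falsifies at most $\rho\frac{2\eps}{1-\eps}M+1$ blocks.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix $W$ and put
\[
\beta=h(W;e_\circ,0),\qquad\gamma=\sum_{j,l}h(W;e_{j,l},0),\qquad\zeta=\norm{w_*-w_0}_1 .
\]
By sublinearity and \eqref{eq:h}, every block point has $\Phi_i\le\beta+\gamma+\omega$.

We now bound the core from below. The anchor contributes at least $M\beta$. Since $h(W;v,0)+h(W;v,*)\ge|\inner{w_*-w_0}{v}|$, the other guards contribute at least $n\max\{\gamma,\zeta\}\ge n(\gamma+\zeta)/2$. At a block point, the score of class $*$ is at least that of class $0$ minus $\zeta$. Under either loss, that point therefore contributes at least $(1-\zeta)/2$. Altogether,
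\[
\sum_{j\in K_0}\Phi_j\ge M\beta+\frac n2(\gamma+\zeta)+\frac{m_0}2(1-\zeta)\ge M(\beta+\gamma+\omega)\ge M\Phi_i .
\]
The regularizer preserves this inequality because $|K_0|\ge M$. Each guard has sensitivity at most $1$, which gives the bound on $S_{\rm tot}$.

(b) For a set $\Lambda$ of literals, define $W_\Lambda$ by
\begin{equation}\label{eq:planted}
w_0=w_*=0,\qquad w_j=e_\circ-\sum_{l\in\Lambda}e_{j,l}\quad(j\in[t]).
\end{equation}
Class $j$ gives $x(Y)$ the score $1-|C_j\cap\Lambda|$. So $h$ equals $1$ at $x(Y)$ if some clause of $Y$ misses $\Lambda$, and equals $0$ otherwise. It equals $M$ at the anchor and $0$ at the other guards. Since $\norm{W_\Lambda}^2\le2p\le n$, the hypothesis $n^2W_\Lambda$ lies in $\cF$. Its loss at every point is between $n^2h$ and $n^2h+\omega+1$.

Let $\sigma$ satisfy all kept blocks and falsify $f$ blocks. Let $W$ be $n^2W_\Lambda$ for the set of literals true under $\sigma$. Let $W'$ be $n^2W_\Lambda$ for the set of all literals. These two hypotheses have the same value of $h$ at every kept point. The total weight is at most $2n$, so
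\[
(1-\eps)n^2(M+f)\le\hat L(W)\le\hat L(W')+2n(\omega+1)\le(1+\eps)n^2M+4n(\omega+1).
\]
Hence $f\le\frac{2\eps}{1-\eps}M+O(1/n)$.
\end{proof}

\subsection{Binary SVM and logistic regression}

\begin{definition}[Binary dataset]\label{def:binary}
Put $M'=(2r+1)M$. The guards all have label $0$. They are the anchor $M'e_\circ$ and the points $M'e_{j,l}$ and $-M'(e_\circ+e_{j,l})$ for all $j,l$.
\end{definition}

\begin{proposition}[Binary bounds]\label{prop:binary}
The dataset of Def.~\ref{def:binary} satisfies \textup{(a)} and \textup{(b)} of Prop.~\ref{prop:multi} with $\rho=t(2r+1)$.
\end{proposition}

\begin{proof}
Write $w$ for the row of class $1$, so that $h=\inner wx_+$. The guards contribute at least $M'\Gamma$, where
\[
\Gamma=(w_\circ)_++\sum_{j,l}\big[(w_{j,l})_++(-w_\circ-w_{j,l})_+\big]\ge\norm w_\infty .
\]
A block point has $\Phi_i\le1+\Gamma$. If $\norm w_\infty\ge1/(2r)$, this is at most $(2r+1)\Gamma=M'\Gamma/M$. Otherwise all block points have scores in $[-1/2,1/2]$. Their values $\Phi_j$ are then within a factor $3$ of each other, and the core contains at least $3M$ of them. Adding the regularizer as before proves (a).

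For (b), fix $j\in[t]$ and take $w$ to be the vector $w_j$ of \eqref{eq:planted}. Then $h$ is $M'$ at the anchor and $0$ at the other guards. At a block point it indicates whether the $j$-th clause misses $\Lambda$. By the argument of Prop.~\ref{prop:multi}(b), at most $\frac{2\eps}{1-\eps}M'+O(1/n)$ blocks have their $j$-th clause falsified. Sum over $j$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proposition}[Discarding bound]\label{prop:barrier}
Fix $k$ and $\eta\in(0,1)$, and let $\theta=\eta/4$. Let $\kappa\ge4\omega$ and $M\ge\Delta_0d$ be polynomially bounded in $d$, where $\Delta_0(k,\eps,\eta)$ is a large constant. Suppose that random $k$-SAT is hard at $20t\kappa M$ clauses. Then, for either family of datasets, every certified algorithm discards at most
\[
(1+\eta)\,\rho\,\frac{2\eps}{1-\eps}M
\]
points of some dataset in the family, for infinitely many $d$.
\end{proposition}

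\begin{proof}
Put $u=\rho\frac{2\eps}{1-\eps}M$. Since $g=O(d)$, we can choose $\Delta_0$ so that $g+1<\eta u/2$ and $m\ge2d/\theta$. If a coreset discards more than $(1+\eta)u$ points, its set $U$ of discarded blocks satisfies
\[
(1-\theta)|U|\ge(1+\eta/2)u-g>u+1 .
\]
By property (b), $U$ is redundant. Such a coreset, with its proof, is therefore a certificate of redundancy. If one existed for every list of blocks and all large $d$, Prop.~\ref{prop:redundant} would contradict the hardness assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By (H2), choose $k$ so that random $k$-SAT is hard at $d^{3C+3}$ clauses. Take $\kappa=d^2$, $M=d^{3C}$ and $\Sb=\kappa+g$. Then $S_{\rm tot}\le\Sb$ by property (a). For large $d$,
\[
20t\kappa M\le d^{3C+3},\qquad(p\Sb)^C=O(d^{3C})\le n,\qquad n/\Sb=(1-o(1))M .
\]
Apply Prop.~\ref{prop:barrier} with $\eta/2$ to the multiclass family, where $c=t+2$. For the binary family apply it with $\eta=1/2$, so that $\rho$ depends only on $k$.
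\end{proof}

\subsection{Consequences of the 3-SAT hypothesis}

\begin{corollary}[Constant fractions]\label{cor:feige}
Assume \textup{(H1)}. Fix $\eta\in(0,1)$ and a sufficiently large integer $\kappa$, and put $\delta=\frac{2\eps}{(1-\eps)\kappa}$. For every certified algorithm there are infinitely many datasets, with $O(\log(2/\eta))$ classes, on which
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item Lemma~\ref{lem:budget} allows $(1-\eta)\delta n$ points to be discarded;
\item the algorithm discards at most $(1+\eta)\delta n$ points;
\item sampling discards at least $(1-\eta)n$ points and yields a coreset with probability at least $0.99$.
\end{enumerate}
For two classes the same holds with an absolute constant in place of $1+\eta$ in \textup{(ii)}.
\end{corollary}

\begin{proof}
Take $k=3$ and $M=\Delta d$ for a large constant $\Delta$, so that $M$ is as close to $n/\kappa$ in ratio as we wish. Property (a) gives (i), with $K=K_0$. Prop.~\ref{prop:barrier} gives (ii); for two classes we use it with $\eta=1/2$.

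For (iii), consider the sets $\{i:\Phi_i(W)>z\}$ of block points. For SVM, membership is a Boolean combination of $c$ linear inequalities in $(W,z)$. For logistic regression, it is one polynomial inequality of degree $r$ in $e^z$ and the exponentials of the entries of $w_j-w_0$. A family defined by a bounded number of bounded-degree inequalities in $O(p)$ parameters has VC dimension $O(p)$ \cite{GJ95}. Hence, with probability $0.99$, a uniform sample of $q=O(p\kappa^2/\eps^2)$ block points estimates the density of all these sets to within $\eps/\kappa$ \cite{LLS01}.

Give each sample weight $m/q$ and each guard weight $1$. The regularizer is preserved exactly. Integrating over $z\in[0,L/M]$ bounds the remaining error by $m(\eps/\kappa)L/M=\eps L$. Finally, $q+g\le\eta n$ for large $\Delta$.
\end{proof}

An \emph{$\eps$-net} of $n$ points is a subset that meets every halfspace containing at least $\eps n$ of them. Any subset of more than $(1-\eps)n$ points is one.

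\begin{corollary}[Nets]\label{cor:nets}
Assume \textup{(H1)}, and fix $\eps<1/88$ and $\Delta$. No deterministic polynomial-time algorithm finds an $\eps$-net of size at most $(1-88\eps)n$ for every $p$ and every set of $n\ge\Delta p$ points in $\R^p$.
\end{corollary}

\begin{proof}
Take $k=3$ and $\theta=1/2$, so that $t=44$. Use $n=m$ block points and no guards, with $m$ a large multiple of $d$. One extra coordinate makes the points distinct. Let $U$ be the complement of the net. Suppose that an assignment satisfies the blocks of the net and falsifies at least half of $U$. For some $j$, it falsifies the $j$-th clause of at least $|U|/88\ge\eps n$ blocks. With $w_j$ as in \eqref{eq:planted}, the halfspace $\inner{w_j}x\ge1$ contains these points and misses the net, which is impossible. So $U$ is always redundant, and Prop.~\ref{prop:redundant} contradicts (H1).
\end{proof}

\section{Related Work and Discussion}

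Sensitivity sampling is due to Langberg and Schulman \cite{LS10} and Feldman and Langberg \cite{FL11}. Optimal dimension-free sampling bounds for regularized classification appear in \cite{AMOP26}. Trimming with a single weight comes from \cite{AA25}, and Lemma~\ref{lem:budget} is a small change to their argument. The new part of Theorem~\ref{thm:upper} is the deterministic choice of a set whose removal preserves sensitivities. Sensitivities were computed by convex optimization for $\ell_p$ regression in \cite{PWZ23}.

Small coresets can be built deterministically for quadratic losses \cite{BSS12}, so ridge regression has no barrier of this kind. They can also be built for kernel means \cite{KL19}. The general derandomization of nets and approximations takes time exponential in the dimension \cite{BCM99}, and Har-Peled and Jones \cite{HJ20} note that polynomial-time construction of nets is open. Verifying a \emph{given} net is known to be hard \cite{GKWW11}. That leaves open whether an algorithm can choose a subset that is easy to verify. Our results rule this out.

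Grouping clauses into blocks and mixing them with fresh random blocks is the device of Daniely and Shalev-Shwartz \cite{DS16}. Deriving the hardness of an otherwise easy randomized search from assumptions about nondeterminism is the theme of work on range avoidance and proof complexity generators \cite{ILW23,CL24,RWZ25,LRZ26}, and Prop.~\ref{prop:redundant} belongs to that line. Applying the Sauer--Shelah lemma to an algorithm that excludes one pattern per tuple is familiar from the study of approximable sets \cite{BKS95}. The sharp constant needs two further ingredients. Many disjoint certificates ensure that almost every discarded point counts against the coreset. The guards then ensure that each such point uses essentially its whole sensitivity bound.

\section{Conclusion and Open Problems}

Under (H2), certified compression for multiclass SVM and logistic regression stops at $\frac{2\eps}{1-\eps}\frac n\Sb$ discarded points. Deterministic trimming with one weight reaches this limit unconditionally. Three questions remain.

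\paragraph{Problem 1: The binary constant.} For two classes we determine the threshold only up to a constant factor. Is the leading constant again $2\eps/(1-\eps)$?

\paragraph{Problem 2: Strong regularization.} The hard datasets have polynomially large $B$ and $1/\lambda$. How fast must these parameters grow for the barrier to appear?

\paragraph{Problem 3: Worst-case assumptions.} Does Theorem~\ref{thm:lower} follow from $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathrm{poly}$?

\end{document}
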